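\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}

\title{The Total $s$-Energy of a Directed Multiagent System with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total $s$-energy of agreement systems with one-way links and
outdated information. We assume that delays are at most $\tau$ and that no
group of agents is heard more than $B$ times without listening back; no
connectivity is required. For $0<s\leq 1$, we find the optimal exponent of the
agreement parameter, with one exception: if the number of agents is odd,
$s>1/2$, and $\tau>B$, our exponents differ by at most $(\tau+1-B)/2$.
We derive convergence bounds for such systems.
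\end{abstract}

\section{Introduction}

Let $G_0,G_1,\ldots$ be graphs on a common set of $n$ nodes, the agents, and let
$x_i(t)\in{\mathbb R}$ be the position of agent $i$ at time $t$.
Chazelle~\cite{C11} defined the {\em total $s$-energy} of such a sequence as
\begin{equation}\label{energy}
E(s)=\sum_{t\geq 0}\,\sum_{(i,j)\in G_t}|x_i(t)-x_j(t)|^s .
\end{equation}
He bounded it from above and below for bidirectional agreement systems and set
the directed case aside. His bounds have since been
sharpened~\cite{C19,CK}, always under two hypotheses: a cut that is crossed in
one direction is crossed in the other at the very same step, and agents see
the current positions of their neighbors. In this paper we relax both
hypotheses, and we measure what this costs at each value of $s$.

The main result (\S\ref{sec-energy}) gives upper and lower bounds on the energy
of directed systems with bounded delays and bounded lag, a notion of
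reciprocity defined below. It yields bounds on the communication count
(\S\ref{sec-conv}) and applies to opinion dynamics (\S\ref{sec-opinion}) and
synchronization (\S\ref{sec-sync}). The proofs are elementary and
self-contained.

\subsection{Multiagent Dynamics}\label{sec-model}

We start from the model of~\cite{C11}, which goes back to
Moreau~\cite{Moreau}, and add two integer parameters $\tau,B\geq 0$.

\paragraph{Delay.}
The graphs $G_t$ are directed, and we say that $i$ {\em listens} to $j$ at step
$t$ if $(i,j)\in G_t$. The positions at times $-\tau,\ldots,0$ are given. At
step $t\geq 0$, agent $i$ {\em reads} its own current position $x_i(t)$ and, for
each $j\neq i$ that it listens to, one position $x_j(r)$, with $r$ anywhere in
the {\em window} $[t-\tau,t]$. If $m_{i,t}$ and $M_{i,t}$ are the smallest and
largest values read, the agent moves to any point satisfying
\begin{equation}\label{rule}
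(1-\rho)m_{i,t}+\rho M_{i,t}\leq x_i(t+1)\leq \rho m_{i,t}+(1-\rho)M_{i,t},
\end{equation}
where $\rho$ is the {\em agreement parameter}. The {\em diameter} $D(t)$ is the
length of the smallest interval containing all the positions in the window
$[t-\tau,t]$. These intervals are nested, so $D(t)$ never grows.

\paragraph{Lag.}
The system has {\em lag} at most $B$ if the following holds for every set $S$ of
agents: {\em in any interval of steps during which no member of $S$ listens to
a nonmember, there are at most $B$ steps at which some nonmember listens to a
member.} A few remarks will help to place this condition.

\begin{itemize}
\item
Lag $0$ is the cut-balance condition of Hendrickx and Tsitsiklis~\cite{HT}. It
holds for undirected graphs.
\item
The lag is at most $B$ if, for each $(i,j)\in G_t$, the graph
$G_t\cup\cdots\cup G_{t+B}$ has a path from $j$ to $i$. This covers links that
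are returned within $B$ steps, and also networks that are strongly connected
over any $B+1$ consecutive steps. Bounded lag is weaker than either property,
since it sets no deadline for the reply.
\item
Neither bound can be dispensed with. An agent that shuttles between two agents
who never listen produces infinite energy. So do two agents that keep reading
each other's initial position.
\end{itemize}

Averaging with delays originates in the work of Tsitsiklis, Bertsekas, and
Athans~\cite{TBA}; see also~\cite{BT}. Blondel et al.~\cite{BHOT} proved
convergence for bounded delays when links are returned within a bounded time.
Related criteria are given in~\cite{CB,MH,Xia}, and a reciprocity condition
based, like ours, on counting the crossings of a cut is used by Proskurnikov,
Calafiore, and Cao~\cite{PCC}. These papers do not treat the $s$-energy, and we
know of no earlier bound on it in this model when $B+\tau>0$.

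\paragraph{The matrix approach.}
The standard example is the iteration
\begin{equation}\label{linear}
x_i(t+1)=\sum_j p_{ij}(t)\,x_j(t-\tau_{ij}(t)),\qquad
0\leq\tau_{ij}(t)\leq\tau,\quad \tau_{ii}(t)=0,
\end{equation}
where each matrix $(p_{ij}(t))$ is stochastic, with a positive diagonal and no
positive entry below $\rho$. One often removes delays by adding an agent for
each outdated value. This destroys both the positive diagonal and cut-balance,
so the known energy bounds do not apply to the enlarged system.

\subsection{The Total $s$-Energy}\label{sec-energy}

Let $E_n(s)$ be the supremum of~(\ref{energy}) over all $n$-agent systems with
delay at most $\tau$, lag at most $B$, and $D(0)\leq 1$. We assume that
$0<\rho\leq 1/16$; note that (\ref{rule}) remains true when $\rho$ is lowered.
Logarithms are to the base $2$ and, unless stated otherwise, implied constants
are absolute.

For bidirectional systems without delay, the main theorem of~\cite{C11} bounds
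the energy by $\rho^{-O(n)}$ for $s=1$ and by $s^{1-n}\rho^{-n^2-O(1)}$ for
$s<1$. Up to polynomial factors in $n$, this was improved to $(3/\rho s)^{n-1}$
in~\cite{C19}, for all systems with $B=\tau=0$, and to
$\rho^{-\lfloor n/2\rfloor}$ for $s=1$ by Chazelle and Karntikoon~\cite{CK}.
To state our result, we write
$$q=B+\tau+1,\qquad \delta=\tau+1-B,$$
and
$$
\gamma(s)=
\begin{cases}
\, q(n-2)(1-s)+\max\{\tau+1,\,qs\} & \text{ if $0\leq s\leq 1/2$;}\\
\, q(n-2)/2+\max\{\tau+1,\,q(1-s)\} & \text{ if $1/2\leq s\leq 1$ and $n$ is even;}\\
\, q(n-1)/2+(1-s)\max\{\delta,0\} & \text{ if $1/2\leq s\leq 1$ and $n$ is odd.}
\end{cases}
$$

\begin{theorem}\label{main}
For any $n\geq 3$, $B,\tau\geq 0$, $0<\rho\leq 1/16$, and $0<s\leq 1$,
$$
2^{-O(nq)}\,s^{1-n}\rho^{-\gamma(s)}\;\leq\; E_n(s)\;\leq\;
2^{O(nq)}\Bigl(\frac1s+\log\frac1\rho\Bigr)^{n-1}\rho^{-\gamma(s)-\xi(s)} .
$$
Here $\xi(s)=0$, unless $n$ is odd, $s>1/2$, and $\tau>B$, in which case
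$\xi(s)=(2s-1)\lfloor\delta/2\rfloor$. For $\tau=0$ and $s=1$, the logarithm can
be omitted.
\end{theorem}

Thus $\gamma(s)$ is the optimal exponent of $1/\rho$ for all $n\geq 3$ and
$0<s\leq 1$ whenever $\tau\leq B$. This includes all directed systems of
bounded lag without delay, and the usual setting in which one number bounds
both the delays and the reply times. When $\tau>B$, the exponent is optimal if
$n$ is even or $s\leq 1/2$. We have not been able to settle the remaining
case, and we make no claim that the power of the logarithm is best possible.

Neither lag nor delay affects the order of growth as $s\rightarrow 0$, which
stays $s^{1-n}$ although the state of the system now consists of $n(\tau+1)$
numbers. To first order, each of them acts by turning $\rho$ into $\rho^q$.
They are not interchangeable, however: for $n=4$, we have
$\gamma(1)=B+2\tau+2$. If $B>\tau+1$, the exponent has a corner at
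$s=(\tau+1)/q$ and, for even $n$, another at $s=B/q$. For $B=\tau=0$, we have
$\gamma(s)\leq n-1-s(n-2)/2$, so the theorem implies the two bounds quoted
from~\cite{C19,CK} up to a factor of $2^{O(n)}$.

The proof, given in \S\ref{sec-proofs}, shows that the upper bound also holds
for $\sum_{t,i}(M_{i,t}-m_{i,t})^s$, hence for the kinetic $s$-energy
$\sum_{t,i}|x_i(t+1)-x_i(t)|^s$. In higher dimension, with (\ref{rule}) imposed
on each coordinate, the upper bound is multiplied by the dimension.

\subsection{Convergence}\label{sec-conv}

Since the kinetic $1$-energy is finite, every agent converges. The network may
stay silent for any length of time, so we follow~\cite{C11} and measure speed by
the {\em communication count} $C_\eps$, the number of steps at which $G_t$ has
an edge longer than $\eps$. Let $C_\eps(n)$ be its maximum over the systems
that define $E_n(s)$. The next result has no exceptional case. For
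$B=\tau=0$, it is due to Chazelle~\cite{C19}.

\begin{theorem}\label{count}
There is a constant $c$ such that, for any $n\geq 3$, $B,\tau\geq 0$,
$0<\rho\leq 1/16$, and $0<\eps\leq\rho^{cnq}$, the count $C_\eps(n)$ is within a
factor of $2^{O(nq)}$ of
$$\rho^{-q(n-2)-\tau-1}\Bigl(\frac1n\log\frac1\eps\Bigr)^{n-1}.$$
\end{theorem}

\proof
If $s\leq 1/\log\frac1\rho$, then $\xi(s)=0$ and
$\gamma(0)-nqs\leq\gamma(s)\leq\gamma(0)$. By Theorem~\ref{main}, $E_n(s)$ is
then within a factor of $2^{c'nq}$ of $s^{1-n}\rho^{-\gamma(0)}$, for some
constant $c'$. Set $c=4c'+2$ and $s=cnq/\log\frac1\eps$. The upper bound follows
from $C_\eps\leq\eps^{-s}E(s)$. For the lower bound, separating the edges
longer than $\eps$ from the others gives
$E_n(s)\leq n^2C_\eps(n)+\eps^{s/2}E_n(s/2)$, and the choice of $c$ makes the
last term at most $E_n(s)/2$.
\proofend

\section{Applications}

We revisit two of the examples of~\cite{C11}, with $n\geq 3$ agents.

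\subsection{Opinion Dynamics}\label{sec-opinion}

Consider the bounded-confidence model~\cite{HK}, with opinions in $[0,1]$, and
suppose that an opinion takes $\tau$ steps to become public. Two agents are
linked when their latest public opinions are within a given distance. Each
agent moves to the mean of its own current opinion and the latest public
opinions of the others linked to it. This is an instance of~(\ref{linear}) with
$B=0$ and $\rho=\min\{1/n,1/16\}$, so the bound on the kinetic $1$-energy
applies.

\begin{theorem}
In the bounded-confidence model with publication delay $\tau$, the total
distance traveled by the opinions is $n^{O(n(\tau+1))}$.
\end{theorem}

\subsection{Kuramoto Synchronization}\label{sec-sync}

Identical oscillators with delayed, directed coupling obey
$$\theta_i(t+1)=\theta_i(t)+\frac{g}{|N_i(t)|}\sum_{j\in N_i(t)}
\sin\bigl(\theta_j(t-\tau_{ij}(t))-\theta_i(t)\bigr),$$
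where $0<g\leq 1$, the set $N_i(t)$ consists of $i$ and the agents it listens
to, and the delays are as in~(\ref{linear}). Suppose that the phases at times
$-\tau,\ldots,0$ lie in an interval of length $\pi-\alpha$, where
$0<\alpha\leq\pi/2$. Since $(\sin\alpha)/\pi\leq(\sin x)/x\leq 1$ for
$0<|x|\leq\pi-\alpha$, it follows by induction that the phases stay in that
interval and satisfy~(\ref{linear}) with
$\rho=\min\{(g\sin\alpha)/(\pi n),\,1/16\}$. We apply Theorem~\ref{main} with
$s=1/\log\frac1\eps$.

\begin{theorem}
Fix $g$ and $\alpha$. If the network has lag at most $B$ and $0<\eps\leq 1/2$,
then the number of steps at which some link joins two phases more than $\eps$
apart is $n^{O(nq)}(\log\frac1\eps)^{n-1}$, with an implied constant depending
on $g$ and $\alpha$.
\end{theorem}

\section{The Proofs}\label{sec-proofs}

We prove Theorem~\ref{main} in four stages. In \S\ref{sec-drift} we give the
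system two finite budgets, one for each side. In \S\ref{sec-long} we show that
long steps must draw on them. In \S\ref{sec-upper} we track both budgets through
nested subsystems to obtain the upper bound. The lower bounds are
in~\S\ref{sec-lower}. The lemmas of \S\ref{sec-drift} and \S\ref{sec-long} hold
for any $n\geq 2$.

\subsection{The Drift}\label{sec-drift}

The {\em span} of agent $i$ at step $t$ is $[m_{i,t},M_{i,t}]$, and the
{\em length} of a step is that of its longest span. Let $\underline x_i(t)$ and
$\overline x_i(t)$ be the smallest and largest positions of $i$ in the window
$[t-\tau,t]$. We sort the numbers $\underline x_i(t)$ as
$y_0(t)\leq\cdots\leq y_{n-1}(t)$ and the numbers $\overline x_i(t)$ as
$y'_0(t)\geq\cdots\geq y'_{n-1}(t)$.

\paragraph{The idea behind the proof.}
We combine the wet-and-dry argument of~\cite{C11} with the geometric weighting
of ranks used in~\cite{C11,CK,HT}. Fix a point $z$ and think of the agents to
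its left as dry. The wet agents can cut their distance to the left end of the
system by a factor of $\rho$ per step, but only by reading something to the
left of $z$. Outdated positions allow this for $\tau$ steps and the lag for $B$
more, after which a dry agent gets wet. Each dry agent is thus worth a factor
of $\rho^q$.

\medskip
Formally, let $S(z,t)=\{\,i\,|\,x_i(t)<z\,\}$, and let $h(z,t)$ be the least
$h\in\{0,\ldots,\tau\}$ such that $x_i(r)\geq z$ for all $i\notin S(z,t)$ and
$t-\tau+h\leq r\leq t$. Put $\mu(z,t)=q|S(z,t)|+h(z,t)$. The point $z$ is
{\em active} at step $t$ if $h(z,t)>0$ or if $m_{i,t}<z\leq M_{i,t}$ for some
$i$. The set $U_t$ of active points is the union of the intervals
$(\underline x_i(t),x_i(t)]$ and $(m_{i,t},M_{i,t}]$. With $\lambda=\rho/2$, the
{\em left drift} of step $t$ is
$$a_t=\frac13\int_{U_t}\bigl(\lambda^{\mu(z,t)}+\lambda^{\mu(z,t+1)}\bigr)\,dz .$$
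The {\em right drift} $b_t$ is the left drift of the reflected system, so each
statement about $a_t$ and $y_k$ has a mirror image about $b_t$ and $y'_k$.

If $z$ is inactive at step $t$, then each agent reads only values on its own
side of $z$. In that case
\begin{equation}\label{inactive}
S(z,t+1)=S(z,t),\qquad h(z,t+1)=h(z,t)=0,
\end{equation}
and no member of $S(z,t)$ listens to a nonmember at step $t$.

\begin{lemma}\label{budget}
$\sum_{t\geq 0}a_t\leq D(0)$.
\end{lemma}

\proof
Let $c(S,t)$ count the steps before $t$ at which a nonmember listened to $S$,
since the last step before $t$ at which $S$ listened to a nonmember (or since
the start, if there is none). The lag condition says that $c(S,t)\leq B$.
Define $\kappa(z,t)=\mu(z,t)$ if $h(z,t)>0$, and
$\kappa(z,t)=\mu(z,t)-c(S(z,t),t)$ otherwise. Since $c(\emptyset,t)=0$, we have
$0\leq\kappa\leq\mu$. If $z$ is inactive at step $t$, the remark above gives
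$\kappa(z,t+1)\leq\kappa(z,t)$.

Now let $(z_0,z_1]$ be a connected component of $U_t$. For $z$ in it, put
$z'=z_0+\rho(z-z_0)$. We claim that
\begin{equation}\label{drop}
\kappa(z',t+1)\leq\kappa(z,t)-1 .
\end{equation}
Because $z_0$ is inactive, an agent that reads a value $\geq z$ reads none below
$z_0$, so it moves to a point $\geq z'$. Hence $S'=S(z',t+1)$ is contained in
$S=S(z,t)$, and no member of $S'$ reads a value $\geq z$ at step $t$. There are
three cases.

\begin{itemize}
\item
If $S'\neq S$, then $\kappa(z',t+1)\leq q(|S|-1)+\tau=q|S|-B-1\leq\kappa(z,t)-1$.
\item
If $S'=S$ and $h=h(z,t)>0$, then the nonmembers are $\geq z'$ throughout
$[t-\tau+h,t+1]$. So $h(z',t+1)\leq h-1$, and (\ref{drop}) follows.
\item
If $S'=S$ and $h(z,t)=0$, then $h(z',t+1)=0$. All the readable positions of
nonmembers are $\geq z$, so no member listens to a nonmember. As $z$ is active,
some agent reads both a value $\geq z$ and a value $<z$. It must be a nonmember
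listening to a member. Therefore $c(S,t+1)=c(S,t)+1$.
\end{itemize}

Let $P_t$ and $Q_t$ be the integrals over $U_t$ of $\lambda^{\kappa(z,t)}$ and
$\lambda^{\kappa(z,t+1)}$. By~(\ref{drop}) and the change of variables
$z\mapsto z'$ in each component, $Q_t\geq(\rho/\lambda)P_t=2P_t$. Let $\Phi(t)$
be the integral of $\lambda^{\kappa(z,t)}$ over the interval that defines
$D(0)$. Then $0\leq\Phi(t)\leq D(0)$ and
$$\Phi(t+1)-\Phi(t)\geq Q_t-P_t\geq (P_t+Q_t)/3\geq a_t .$$
Summing over $t$ proves the lemma.
\proofend

\begin{lemma}\label{rank}
For $0\leq k<n$, the measure of $U_t\cap(-\infty,y_k(t)]$ and the distance
$|y_k(t+1)-y_k(t)|$ are both at most $3\lambda^{-qk}a_t$.
\end{lemma}

\proof
If $z\leq y_k(t)$, at most $k$ agents have $\underline x_i(t)<z$. They include
$S(z,t)$, and one more agent if $h(z,t)>0$. So $\mu(z,t)\leq qk$, which gives
the first bound. If $z$ lies strictly between $y_k(t)$ and $y_k(t+1)$, the
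number of agents with $\underline x_i<z$ changes from $t$ to $t+1$, so $z$ is
active by~(\ref{inactive}). As $\mu\leq qk$ at one of these two times, the
second bound follows.
\proofend

\paragraph{The case $\tau=0$, $s=1$.}
We can already prove the last sentence of Theorem~\ref{main}. Put
$k=\lfloor(n-1)/2\rfloor$ and $\alpha_t=3\lambda^{-qk}(a_t+b_t)$. By
Lemma~\ref{rank}, the part of any span outside $[y_k(t),y'_k(t)]$ has measure at
most $\alpha_t$. If $n$ is odd, this interval is a point. If $n$ is even, it is
the gap between the two middle agents; let $g$ be its length. Suppose that
$g>0$ and that the span of agent $i$ covers the gap, with, say,
$x_i(t)\leq y_k(t)$. Then $i$ and the $k+1$ rightmost agents all move to points
$\geq y_k(t)-\alpha_t+\rho g$. The same lower bound holds for $y_k(t+1)$, so
$\rho g\leq 2\alpha_t$. Every edge of $G_t$ thus has length at most $\alpha_t$
for odd $n$ and $3\alpha_t/\rho$ for even $n$. By Lemma~\ref{budget},
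$E_n(1)\leq 2^{O(nq)}\rho^{-\gamma(1)}$.

\subsection{Long Steps}\label{sec-long}

With delays, an agent can have readable positions at both ends of the system at
once, so the two sides can no longer be treated separately. The next lemma
deals with this difficulty. Call a pair $(K,K')$ {\em admissible} for $n$ agents
if there are integers $k,l,u,v\geq 0$ with
$$K=qk+u,\qquad K'=ql+v,\qquad k+l=n-2,\qquad u+v=2\tau+1 .$$

\begin{lemma}\label{long}
Let $J$ be an interval of steps with total left and right drifts $a$ and $b$.
For any admissible $(K,K')$ and any $\ell>0$, the number of steps of length at
least $\ell$ in $J$ is
$$O(q^2)\Bigl(1+\frac{a\lambda^{-K}+b\lambda^{-K'}}{\ell}\Bigr).$$
\end{lemma}

\proof
We may assume that $J$ is finite and, by scaling, that $\ell=1$. We call steps
and spans of length at least $1$ {\em long}. By symmetry, we may also assume
that $u>\tau\geq v$. An interval of steps is {\em quiet} if its drifts are at
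most $\lambda^K/48$ and $\lambda^{K'}/48$, respectively. A greedy scan cuts $J$
into at most $1+48(a\lambda^{-K}+b\lambda^{-K'})$ pieces, each of them quiet
once its last step is removed. So it suffices to show that a quiet $J$ has
$O(q^2)$ long steps. We discard the first and last $10q$ steps of $J$; the
margin is wide enough to keep all the times used below within $J$.

\paragraph{Barriers.}
Let $0\leq i<n$ with $qi\leq K$, put $\alpha=\rho^{K-qi}/16$, and let $y$ be the
minimum of $y_i(t)$ over $J$. By Lemma~\ref{rank}, $y_i(t)\leq y+\alpha$
throughout $J$, and the points $\leq y$ that are active at some step of $J$ have
total measure at most $\alpha$. So there is a point $p_i\in[y-2\alpha,y]$ that
is never active. During $J$, it has the following properties.

\begin{itemize}
\item[(B1)] $p_i\leq y_i(t)<p_i+\rho^{K-qi}/4$.
\item[(B2)] A span either lies in $[p_i,\infty)$, or lies in $(-\infty,p_i)$ and
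is not long.
\item[(B3)] An agent that reads a value $\geq p_i+\eta$ at step $t$, where
$\eta\geq 0$, is at a point $\geq p_i+\rho^r\eta$ at time $t+r$, for $r\geq 1$.
\end{itemize}
The last one follows from (B2) and~(\ref{rule}), as an agent always reads its
own position. We define the barriers $p'_i$ for $y'_i$ symmetrically, and write
$p=p_k$ and $p'=p'_l$. Every long span lies in $[p,p']$, so we may assume that
$p'-p\geq 1$. Let $o$ be the midpoint of $[p,p']$. We call a position, or the
agent occupying it, {\em low} if it is $<p+\rho^u/4$, {\em high} if it is
$>p'-\rho^v/4$, and {\em far} if it is $\leq p'-1/2$.

\paragraph{Step [1]: the agents form two fixed groups.}
By (B3), an agent at a point $\geq o$ at time $t$ is not low during $[t,t+u]$,
and an agent at a point $\leq o$ at time $t$ is not high during $[t,t+v]$. So,
if one agent is low at time $r$ and high at time $r'$, then
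\begin{equation}\label{forbid}
r-r'\notin[-v,u].
\end{equation}
Let $L_t$ (resp.\ $R_t$) be the set of agents that are low (resp.\ high) at some
time in $[t-\tau,t]$. By (B1), $|L_t|\geq k+1$ and $|R_t|\geq l+1$. Since
$u+v=2\tau+1$, it follows from~(\ref{forbid}) that $R_t$ is disjoint from both
$L_{t+\tau-v}$ and $L_{t+\tau-v+1}$. As $k+l+2=n$, each of these two sets is the
complement of $R_t$. Hence $L_t=L$ and $R_t=R$ do not depend on $t$ and form a
partition, with $|L|=k+1$. Each agent of $L$ is low at least once in every
window. Each agent of $R$ is high at least once in every window and is never
low.

\paragraph{Step [2]: $L$ never listens to $R$.}
We claim that $x_j(t)\geq p+\rho^{\tau-v}/2$ for every $j\in R$. This is clear
if $x_j(t)\geq o$. Otherwise, $j$ is not high during $[t,t+v]$, so it was high
at most $\tau-v$ steps before $t$, and (B3) applies.

Now, an agent that reads a value $\geq p+\rho^{\tau-v}/2$ at step $t$ stays
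$\geq p+\rho^u/2$ throughout the window $[t+1,t+\tau+1]$, so it is not in $L$.
It follows that the agents of $L$ never listen to $R$, have no long spans, and
are always far. By the lag condition, $R$ listens to $L$ at no more than $B$
steps. Removing these leaves at most $B+1$ stretches in which $R$ listens only
to itself.

\paragraph{Step [3]: a stretch has at most $4\tau$ long steps.}
Let $t'$ be the first step of a stretch and suppose, for contradiction, that
it contains a long step $t''\geq t'+4\tau$. Put $u'=\max\{u-q,0\}$, so that
$u'\leq\tau$. Call $r$ a {\em peak} of $j\in R$ if $j$ is far throughout
$[r-u',r]$. We establish two facts.

\smallskip
(a) {\em For $t'\leq t\leq t''$, the window $[t-\tau,t]$ contains a peak.}
By Step [1], $y_{k+1}(t)=\min_{j\in R}\underline x_j(t)$. This cannot decrease
during the stretch, and it is at most $p'-1$ at time $t''$ because of the long
span. So $x_j(r)=y_{k+1}(t)\leq p'-1$ for some $j\in R$ and $r\in[t-\tau,t]$. If
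$u'=0$, we are done. Otherwise, the barrier $p_{k+1}$ is defined, and (B1) gives
$p_{k+1}\leq p'-1$ and $x_j(r)<p_{k+1}+\rho^{u'}/4$. By (B3), agent $j$ is below
$p_{k+1}+1/2$, hence far, throughout $[r-u',r]$.

\smallskip
(b) {\em Two distinct agents of $R$ cannot be far at times $r$ and $r'$ with
$0\leq r'-r\leq\tau+1-u'$.}
We may assume that $l\geq 1$, since $|R|=l+1$. By (B1),
$p'_{l-1}\geq y'_{l-1}(t)\geq y'_l(t)>p'-1/4$, so every far position is at most
$p'_{l-1}-1/4$. Note that $2\tau+1-u'\leq v+q$. By (B3), the two agents would be
at points $\leq p'_{l-1}-\rho^{v+q}/4$ throughout $[r',r'+\tau]$. So are the
$k+1$ agents of $L$. This leaves at most $l-1$ agents with a larger position in
that window, whereas (B1), applied to $y'_{l-1}$, requires $l$ of them.

\smallskip
By (a), consecutive peaks $r\leq r'$ in $[t'-\tau,t'']$ are at most $\tau+1$
apart. The owner of $r'$ is far at time $\max\{r,r'-u'\}$, so by (b) it is the
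owner of $r$. All these peaks therefore belong to one agent $j$. For
$t'\leq t\leq t''-\tau$, take a peak $r$ in the window ending at $t+u'$. Agent
$j$ is far at time $\min\{r,t\}\geq t-(\tau-u')$, so by (b) no other agent of
$R$ is far at time $t$.

Agent $j$ is high, hence not far, at some time in $[t'+\tau,t'+2\tau]$. From
then until $t''-\tau$, it reads its own current position and positions of other
agents of $R$, none of which is far. So it is never far during
$[t'+2\tau,t'+3\tau]$. This contradicts (a).

\smallskip
In all, a quiet interval has at most $20q+B+4\tau(B+1)=O(q^2)$ long steps.
\proofend

\subsection{The Upper Bound}\label{sec-upper}

We break the system into subsystems separated by wide gaps. Splitting at a wide
gap, and charging the step that bridges it to a weighted $1$-energy, is an idea
of Chazelle and Karntikoon~\cite{CK}. Here each subsystem also inherits both
drifts from its parent, and the exponent comes from controlling their product.

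\paragraph{The decomposition.}
A set $A$ of agents is {\em isolated} during an interval $J$ of steps if no edge
joins it to its complement, in either direction. It then forms a system of its
own, with the same $\rho,\tau,B$ and a nonincreasing diameter $D_A(t)$. A
{\em cell} is a triple $(A,J,d)$ such that $|A|\geq 2$, the set $A$ is isolated
during $J$, the {\em scale} $d$ is a power of $2$, and $d/2<D_A(t)\leq d$ for
all $t\in J$. Any isolated pair $(A,J)$ with $|A|\geq 2$ is divided into cells
of distinct scales, once we ignore the steps with $D_A(t)=0$. The cells
obtained in this way from the whole system are the {\em roots}. By
Lemma~\ref{budget}, each total drift of a cell, computed for $A$ alone, is at
most $d$.

In a cell $(A,J,d)$, a {\em wide split} at time $t$ is a partition of $A$ into
nonempty sets $A',A''$ such that
$$\min_{j\in A''}\underline x_j(t)-\max_{i\in A'}\overline x_i(t)
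\geq 2^{-\min\{|A'|,|A''|\}}\,d/8 .$$
This gap cannot shrink while no edge joins the two sets. We scan $J$ in
chronological order, doing the following at the current step $t$.

\begin{itemize}
\item[{\bf [1]}] If there is no wide split at time $t$, the cell {\em keeps}
step $t$, and we go on to $t+1$.
\item[{\bf [2]}] Otherwise, we pick one, and let $t^*\geq t$ be the first step
of $J$ with an edge between $A'$ and $A''$. We divide $(A',[t,t^*))$ and
$(A'',[t,t^*))$ into cells, called {\em left} and {\em right children}; a
singleton produces none. The cell keeps $t^*$, called a {\em bridge}, and we go
on to $t^*+1$. If $t^*$ does not exist, the children receive the rest of $J$.
\end{itemize}
The children are treated recursively. Each edge or span of positive length at
step $t$ is passed down until it reaches a cell that keeps $t$, and its length
is at most the scale of that cell. Therefore,
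\begin{equation}\label{sumcells}
E(s)\leq n^2\sum_{\text{cells}}d^s\cdot(\text{number of steps kept}),
\end{equation}
and the same bound holds for $\sum_{t,i}(M_{i,t}-m_{i,t})^s$.

If there is no wide split at time $t$, the gaps in the union of the intervals
$[\underline x_i(t),\overline x_i(t)]$, $i\in A$, add up to less than
$2\sum_{e\geq 1}2^{-e}d/8=d/4$. One of the intervals is then longer than
$d/(4n)$. So $\tau\geq 1$ and one of the previous $\tau$ steps has length at
least $d/(4n\tau)$; lengths in a cell always refer to $A$ alone. In summary:
\begin{equation}\label{kept}
\parbox{0.8\textwidth}{\em a kept step is among the first $\tau$ steps of its
cell, or comes $0$ to $\tau$ steps after a step of the cell of length at least
$2^{-n}d/(8q)$.}
\end{equation}

\paragraph{Profiles.}
The {\em profile} of a cell lists the sizes and scales of the cells on the path
from its root down to itself, and records which ones are left or right
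children. Fix a profile. Its cells have a common size $m$ and scale $d$. Along
the path, $e_L$ agents have been dropped on the left and $e_R$ on the right,
with $e_L+e_R=n-m$. Let $N$ be the number of cells with this profile, and let
$a,b$ be the sums of their left and right drifts, so that
\begin{equation}\label{trivial}
a,b\leq Nd .
\end{equation}
Put $\omega=200/\rho$.

\begin{lemma}\label{invariants}
For every profile, $a\leq\omega^{qe_L}$ and $b\leq\omega^{qe_R}$; furthermore,
both $N$ and $N\min\{a,b\}$ are at most $\omega^{q(n-m)}$.
\end{lemma}

\proof
For a root, $N,a,b\leq 1$. By symmetry, it is enough to extend a profile by a
left child that drops $e=|A''|$ agents. Tildes refer to the extended profile.

A point that is active for $A'$ is active for $A$ and lies to the left of all
the window positions of $A''$. Passing from $A$ to $A'$ leaves $\mu$ unchanged
at such a point. In the reflected system, it lowers $\mu$ by $qe$. Children of
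one cell with the same profile occupy disjoint time intervals, so
$$\tilde a\leq a,\qquad \tilde b\leq\lambda^{-qe}b\leq\tfrac12\omega^{qe}b .$$
Each execution of [2] creates at most one child with the extended profile, and
at most one execution per cell ends without a bridge. Hence
\begin{equation}\label{children}
\tilde N\leq N+X,
\end{equation}
where $X$ counts the bridges, in our $N$ cells, of splits with $|A''|=e$. At
such a bridge $t$, some span covers a gap of length at least $2^{-e}d/8$ to the
right of $y'_e(t)$. By Lemma~\ref{rank},
$$X\leq 24\cdot 2^e\lambda^{-qe}\,b/d\leq\tfrac12\omega^{qe}\,b/d .$$
By~(\ref{trivial}), this gives $\tilde N\leq\omega^{qe}N$. It remains to show
that $\tilde N\min\{\tilde a,\tilde b\}\leq\omega^{qe}N\min\{a,b\}$. If
$X\leq N$, this follows from $\tilde N\leq 2N$ and
$\min\{\tilde a,\tilde b\}\leq\frac12\omega^{qe}\min\{a,b\}$. If $X>N$, then
$\tilde N\tilde a\leq 2Xa\leq\omega^{qe}ab/d$, and we conclude
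with~(\ref{trivial}).
\proofend

Write $\gamma^*=\gamma+\xi$, and let $T$ be the minimum of
$\max\{a\omega^K,b\omega^{K'}\}$ over all the pairs admissible for $m$ agents.

\begin{lemma}\label{optimize}
For every profile and any $0\leq s\leq 1$, we have
$T/d\leq N+d^{-s}\omega^{\gamma^*(s)}$.
\end{lemma}

\proof
The admissible pairs all have the sum $q(m-2)+2\tau+1$. List them by increasing
$K$, so that $K=0$ in the first and $K'=0$ in the last. If the maximum is
attained by the $a$-term in the first pair, or by the $b$-term in the last, then
$T\leq Nd$ by~(\ref{trivial}). Otherwise, there are consecutive pairs
$(K_1,K'_1)$ and $(K_2,K'_2)$ for which it is attained by the $b$-term and the
$a$-term, respectively. With $H=K_2$ and $H'=K'_1$, we then have
$$T\leq\min\{a\omega^H,b\omega^{H'}\}.$$
Either $K_2=K_1+1$, or else $K_1=qk+2\tau+1$ and $K_2=q(k+1)$ for some
$0\leq k\leq m-3$. Accordingly, one of the following holds:
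\begin{itemize}
\item[(I)] $H+H'=q(m-2)+2\tau+2$;
\item[(II)] $H+H'=q(m-1)$, both terms are multiples of $q$, and $m\geq 3$.
\end{itemize}
Let $Y(s)=Td^{s-1}$. By~(\ref{trivial}) and Lemma~\ref{invariants}, each of
$a/d$, $b/d$, and $ab/d$ is at most $\omega^{q(n-m)}$. Therefore,
$$Y(0)\leq\omega^{q(n-m)+(H+H')/2},\quad
Y(\tfrac12)^2\leq\omega^{q(n-m)+H+H'},\quad
Y(1)\leq\omega^{\min\{H+qe_L,\,H'+qe_R\}} .$$
This gives the following upper bounds on $\log_\omega Y(s)$:
$$
\begin{array}{c|ccc}
 & s=0 & s=1/2 & s=1\\ \hline
\text{(I)} & q(n-2)+\tau+1 & q(n-2)/2+\tau+1 & \lfloor q(n-2)/2\rfloor+\tau+1\\
\text{(II)} & q(n-2) & q(n-1)/2 & q\lfloor(n-1)/2\rfloor
\end{array}
$$
As $\log_\omega Y(s)$ is affine in $s$, we can interpolate between adjacent
columns. For $s\leq 1/2$, the rows give $q(n-2)(1-s)$ plus $\tau+1$ and $qs$,
respectively. For $s\geq 1/2$ and even $n$, they give $q(n-2)/2$ plus $\tau+1$
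and $q(1-s)$. For $s\geq 1/2$ and odd $n$, they give $q(n-1)/2$ plus
$(1-s)\delta+(2s-1)\lfloor\delta/2\rfloor$ and $0$. Each value is at most
$\gamma^*(s)$.
\proofend

\paragraph{Summing up.}
Fix $0\leq s'\leq 1$ and put $Z=N+d^{-s'}\omega^{\gamma^*(s')}$ for each
profile. Let $0<\theta\leq 1$. By Lemmas~\ref{long} and~\ref{optimize}, the
cells of the profile contain a total of $O(q^2Z/\theta)$ steps of length at
least $\theta d$. In particular, $X=O(q^22^eZ)$ in~(\ref{children}). Since
$\tilde d\leq d$, it follows that
$\tilde Z\tilde d^{\,s'}\leq O(q^2)\,2^eZd^{s'}$. At a root,
$Zd^{s'}\leq 2\omega^{\gamma^*(s')}$. A path has fewer than $n$ edges and drops
fewer than $n$ agents, so $Zd^{s'}\leq 2^{O(nq)}\omega^{\gamma^*(s')}$ for every
profile. By~(\ref{kept}), the cells of a profile together keep at most
$2^{O(nq)}d^{-s'}\omega^{\gamma^*(s')}$ steps.

There are at most $3^n$ ways to choose the sizes and sides in a profile. If its
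last scale is $2^{-i}$, there are at most $\binom{i+n-2}{n-2}$ ways to choose
the others. Set $s'=s-\eta$, where $\eta=\min\{s,1/\log\omega\}$.
By~(\ref{sumcells}),
$$E(s)\leq 2^{O(nq)}\,\omega^{\gamma^*(s-\eta)}\sum_{i\geq 0}\binom{i+n-2}{n-2}2^{-i\eta}
=\frac{2^{O(nq)}\,\omega^{\gamma^*(s-\eta)}}{(1-2^{-\eta})^{n-1}} .$$
The function $\gamma^*$ is continuous and piecewise linear, with values and
slopes in $O(nq)$. Hence
$\omega^{\gamma^*(s-\eta)}\leq 2^{O(nq)}\rho^{-\gamma^*(s)}$. Finally,
$1-2^{-\eta}\geq\eta/2$ and $1/\eta=O(\frac1s+\log\frac1\rho)$. The upper bound
of Theorem~\ref{main} follows.
\proofend

\subsection{The Lower Bounds}\label{sec-lower}

The recursion~(\ref{plus1}) below adapts the construction of~\cite{C11} for
$s<1$. Our basic moves are finite versions of the classical examples of
divergence under unbounded lag or delay~\cite{BT,BHOT}.

A {\em session} is a finite sequence of steps, each with one or both of the
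edges between a fixed pair of agents and no other communication. It must end
with a two-way step, have at most $B$ consecutive one-way steps in the same
direction, and read no position older than its start. A {\em regrouping} is a
single step in which some set of agents forms a complete graph, with no delay.
Any concatenation of sessions and regroupings has lag at most $B$. Indeed,
suppose that a nonmember listens to $S$ at a step where $S$ listens to no
nonmember. This step belongs to a session between a member and a nonmember, in
which the member listens back at most $B$ steps later.

Let $F_m$ be the supremum of the total $s$-energy of a finite concatenation, for
$m$ agents starting in $[0,1]$; thus $F_n\leq E_n(s)$. We use two observations.
First, $m$ agents spread over a length $\Delta$ can be regrouped into any
configuration of diameter at most $\Delta/2$. So they can produce an energy
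arbitrarily close to $(\Delta/2)^sF_m$ and then regroup at a single point,
without leaving their enclosing interval. Second, suppose that a repeatable
{\em cycle} produces energy at least $\mathcal E$ at unit diameter and
multiplies the diameter by at least $1-x$, where $0<x\leq 1/2$. Then iterating
it yields, in the limit, at least
\begin{equation}\label{cycle}
\frac{\mathcal E}{1-(1-x)^s}\geq\frac{\mathcal E}{2sx}\, .
\end{equation}

\paragraph{Visits and swaps.}
We describe two moves in affine coordinates, with agent $i$ at $0$ and agent $j$
at $1$ at time $0$. Unless we say otherwise, an agent at $x$ that reads $z$ from
its partner moves to $\rho x+(1-\rho)z$. Put $\sigma=(\tau+2)\rho^q\leq 1/8$.

In a {\em visit} of $j$ to $i$, agent $j$ reads the value $0$ at steps
$0,\ldots,q-1$, so that $x_j(t)=\rho^t$. Agent $i$ does not listen during the
first $B$ steps, which keeps $0$ readable through step $B+\tau=q-1$. At steps
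$B,\ldots,q-1$, it reads the current position of $j$. By induction,
$x_i(B+r)=r(1-\rho)\rho^{B+r-1}$; hence $x_i(q)=(\tau+1)(1-\rho)\rho^{q-1}$. A
last two-way step, without delay, can take the agents to any two points of
$[\sigma,2\sigma]$. By default, both go to $\sigma$. A visit is a session.

In a {\em $w$-swap}, where $0\leq w\leq\min\{B,\tau\}$, agent $j$ reads the
value $0$ at steps $0,\ldots,\tau+w$, while $i$ listens only at steps
$w,\ldots,\tau$ and reads $x_j(0)=1$. In the end,
$$x_j=\rho^{\tau+1+w},\qquad x_i=1-\rho^{\tau+1-w}.$$
A swap begins and ends with $w$ one-way steps, in which the listener is the
agent that started on the right. Since the agents trade sides, a run of
$w$-swaps followed by a visit of the right agent to the left one is a session.
Both moves begin with an edge of length $1$.

\paragraph{Adding agents.}
Place $m\geq 2$ agents at $0$ and one at $1$. One of the $m$ agents visits the
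lone agent and then visits one of its companions, this time ending at distance
$\sigma(1-\sigma)$ from it. The $m$ agents now lie in $[0,2\sigma]$ and are
spread over a length of at least $\sigma/2$. They produce an energy close to
$(\sigma/4)^sF_m$ and regroup at a point. This is a cycle with $x=3\sigma$, so
by~(\ref{cycle}),
\begin{equation}\label{plus1}
F_{m+1}\geq 2^{-O(q)}\,s^{-1}\rho^{-q(1-s)}F_m .
\end{equation}
Next, place one agent at $0$, one at $1$, and $m\geq 2$ at a common point in
between. One of the $m$ agents visits the left agent and another visits the
right one. The $m$ agents are now spread over the whole system, whose diameter
is $1-\sigma$. They produce an energy close to $4^{-s}F_m$ and regroup at a
point. With $x=\sigma$, we get
\begin{equation}\label{plus2}
F_{m+2}\geq 2^{-O(q)}\rho^{-q}F_m .
\end{equation}

\paragraph{Two and three agents.}
A $0$-swap is a cycle with $x=2\rho^{\tau+1}$. With agents $i,j$ at $0$ and a
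third agent at $1$, a visit of $j$ to the third agent followed by a visit to $i$
is a cycle with $x=2\sigma$. Therefore,
\begin{equation}\label{base}
F_2\geq\frac{\rho^{-\tau-1}}{4s}\, ,\qquad F_3\geq 2^{-O(q)}\,s^{-1}\rho^{-q}.
\end{equation}
We also need the bound
\begin{equation}\label{base3}
F_3\geq 2^{-O(q)}\rho^{-q-(1-s)\max\{\delta,0\}} .
\end{equation}
It follows from~(\ref{base}) if $B>\tau$, and from (\ref{plus1})
and~(\ref{base}) if $B=0$. For $1\leq B\leq\tau$, we change the second visit of
the last cycle, again using coordinates in which $i$ is at $0$ and $j$ is
at~$1$.

Agent $j$ behaves as before during steps $0,\ldots,q-1$. At step $B$, agent $i$
reads $x_j(0)=1$ and moves to $\rho$. At each of the next $\tau=(\delta-1)+B$
steps, it reads the current position of $j$. It multiplies its own position by
$2\rho$ at the first $\delta-1$ of them and by $1/2$ at the other $B$. These
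moves obey~(\ref{rule}), because $x_j\leq\rho x_i$ from time $B+1$ on. We end
the session at time $q$, with $j$ at $\rho^q$ and $i$ at a distance $g$ to its
right, where $2^{-q}\rho^\delta\leq g\leq(2\rho)^\delta$.

The two agents now perform $\nu=\lfloor(4\rho)^{-\delta}\rfloor$ successive
$B$-swaps. Each one multiplies their distance by at least $1-2\rho^\delta$, so
the distance stays at least $g/2$. The left endpoint advances by at most
$\nu g\rho^q\leq\rho^q$ in all, and a final visit brings both agents to a point
$\leq 2\rho^q+\sigma\leq 2\sigma$. The whole cycle has $x=3\sigma$ and produces
energy at least $\nu(g/4)^s\geq 2^{-O(q)}\rho^{-(1-s)\delta}$. This
proves~(\ref{base3}).

\paragraph{The case $s\leq 1/2$.}
If $qs\leq\tau+1$, we apply~(\ref{plus1}) $n-2$ times to the bound on $F_2$. If
$qs>\tau+1$, we apply it $n-3$ times to the bound on $F_3$ in~(\ref{base}). This
gives the exponent $q+q(n-3)(1-s)=\gamma(s)$, and the missing factor of $1/s<q$
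is absorbed in $2^{O(nq)}$. Either way,
$F_n\geq 2^{-O(nq)}s^{1-n}\rho^{-\gamma(s)}$.

\paragraph{The case $s>1/2$.}
Here $s^{1-n}\leq 2^n$. For odd $n$, we apply~(\ref{plus2}) $(n-3)/2$ times
to~(\ref{base3}). For even $n$, applying~(\ref{plus2}) $(n-2)/2$ times to the
bound on $F_2$ gives the exponent $q(n-2)/2+\tau+1$. Starting instead from the
bound on $F_3$ in~(\ref{base}), we can apply~(\ref{plus1}) once
and~(\ref{plus2}) $(n-4)/2$ times, which gives $q(n-2)/2+q(1-s)$. The larger of
the two is $\gamma(s)$, and Theorem~\ref{main} is proved.
\proofend

\end{document}
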